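# Sharp limits on non-monotonicity in pattern search for systems of nonlinear equations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study pattern search for a system $F(x)=0$ in $\mathbb R^n$, applied to $f=\frac12\|F\|^2$. We assume a bounded level set, bounded patterns, the strong hypotheses on exploratory moves and non-increasing step-sizes $\Delta_k$. Amini, Kimiaei and Khotanlou [*A non-monotone pattern search approach for systems of nonlinear equations*, Int. J. Comput. Math. 96 (2019), pp. 33–50] stated that $\nabla f(x_k)\to0$ for a reference value that may exceed the maximum of the recent function values. We show that their method can cycle, add a safeguard that is inactive for the classical maximum rule, and determine how far the reference value can then be raised. First, if $F\in C^1$ has locally Lipschitz derivatives of order $n-1$, the whole gradient sequence tends to zero for *every* non-monotone rule, and no lower Hölder class suffices. Second, for $F$ of Hölder class $r\in[1,2]$, the same conclusion holds with unbounded memory, provided that the sum of $\Delta_j^r$ over the window tends to zero. A slack $o(\Delta_k^n)$, not necessarily summable, may be added, and both exponents are optimal when $r<n$. Third, for $r\in[1,2]$, the safeguarded rule of Amini *et al.* guarantees the conclusion for all its parameter values if and only if $n\le2r$.

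**KEYWORDS** Nonlinear equation; pattern search; non-monotone technique; global convergence; Morse–Sard theorem

**AMS SUBJECT CLASSIFICATIONS** 90C30; 90C56; 65H10

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. We are concerned with the system

$$F(x)=0,\qquad x\in\mathbb R^n, \tag{1}$$

which a pattern search treats through the problem

$$\min_{x\in\mathbb R^n}\ f(x):=\tfrac12\|F(x)\|^2. \tag{2}$$

A non-monotone method accepts a trial point when its value lies below a reference value, which may be larger than $f(x_k)$. We ask which reference values preserve the property

$$\lim_{k\to\infty}\|\nabla f(x_k)\|=0. \tag{3}$$

Torczon [17] proved (3) for monotone pattern search with bounded patterns, vanishing step-sizes and strong hypotheses on the exploratory moves. Audet [4] showed that general pattern searches can have non-stationary accumulation points. Gasparo *et al.* [9] brought the maximum rule of Grippo *et al.* [12] into pattern search. Averaged reference values were proposed for other methods in [1,19]. Amini *et al.* [2] let the reference value exceed the recent maximum, and their main result [2, Theorem 4.11] asserts (3) for this rule.

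Other analyses also restrict the reference value. Diniz-Ehrhardt *et al.* [8] combine a fixed memory with a summable slack in a derivative-free line search. Ding *et al.* [7] show that direct search with a fixed memory and sufficient decrease finds one $\epsilon$-stationary iterate in $O(\epsilon^{-2})$ iterations. Liu *et al.* [14, Lemma 3.2] obtain stationarity of all accumulation points for a fixed memory, assuming a relative error condition at every iteration. Grapiglia and Sachs [11] allow a non-summable slack in gradient-based line searches and bound the time to reach one $\epsilon$-stationary iterate. To our knowledge, the limits of validity of (3) for non-monotone pattern search have not been determined.

We first show that [2, Theorem 4.11] fails for some of the parameters it allows, because the iterates can cycle. After adding a safeguard, we prove the following for the method of Section 3 under Assumptions (H1)–(H3). Here $r$ measures the smoothness of $F$. Memory, slack and overshoot are specified in Definitions 3.1 and 3.2.

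| Reference values | Range of $r$ | (3) is guaranteed if and only if |
|---|---|---|
| arbitrary | $r\ge1$ | $n\le r$ |
| memory of order $\mu$, slack of order $\sigma$ | $1\le r\le2$ | $n\le r$, or both $\mu\le r$ and $\sigma\ge n$ |
| overshoot of order $p$ | $1\le r\le2$ | $n\le pr$ |

The first row removes the need for any particular rule on smooth systems. The other two rows, with $r=1$, extend the valid part of [2, Theorem 4.11] without additional smoothness. The rule of [2] has overshoot of order two.

The use of Sard's theorem in the first row is adapted from stochastic approximation [6,16]. Our counterexamples build on Whitney's function that is non-constant on an arc of critical points [18]. Hurley [13] gave a related example for gradient flows. The new ingredients are a volume argument on the search lattices, which gives the last two rows including their borderline cases, and the construction of exact pattern search runs that establish necessity.

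*Notation:* We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the coordinate vectors, $f_k:=f(x_k)$ and $g_k:=\|\nabla f(x_k)\|$. For a matrix $P$, $d\in P$ means that $d$ is a column of $P$. The class $\mathcal C^1$ consists of the continuously differentiable maps. If $r=i+\alpha$ with an integer $i\ge1$ and $0<\alpha\le1$, then $\mathcal C^r$ consists of the maps whose derivatives of order $i$ are locally $\alpha$-Hölder continuous. Thus $F\in\mathcal C^2$ means that the Jacobian is locally Lipschitz. If $F\in\mathcal C^r$, then $f\in\mathcal C^r$.

*Organization.* Section 2 recalls generalized pattern search. Section 3 presents the safeguarded strategy and the classes of reference values. Convergence is proved in Section 4. Section 5 constructs the systems that show sharpness, and Section 6 concludes.

## 2. The generalized pattern search method

We use the framework of [17], as in [2].

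**Definition 2.1:** Fix a non-singular *basis matrix* $B\in\mathbb R^{n\times n}$ and a finite set $\mathcal M$ of non-singular integer $n\times n$ matrices. A *generating matrix* is an integer matrix

$$C_k=[\,\Gamma_k\ \ L_k\,],\qquad \Gamma_k=[\,M_k\ \ {-M_k}\,],\qquad M_k\in\mathcal M,$$

in which $L_k$ has a zero column.

Given $x_k$ and a step-size $\Delta_k>0$, the *poll points* are $x_k+d$ with $d\in\Delta_kB\Gamma_k$. Their least value is denoted by

$$\pi_k:=\min\{f(x_k+d):\ d\in\Delta_kB\Gamma_k\}.$$

Let $\Lambda_k\ge f_k$ be the reference value. The trial step is chosen by one of two procedures.

**Procedure 1** (Strong hypotheses of [17]). Choose $d_k\in\Delta_kBC_k$ such that $f(x_k+d_k)\le\pi_k$ if $\pi_k<f_k$.

**Procedure 2** (Strong non-monotone hypotheses of [2]). Choose $d_k\in\Delta_kBC_k$ such that $f(x_k+d_k)\le\pi_k$ if $\pi_k<\Lambda_k$.

Every step allowed by Procedure 2 is allowed by Procedure 1. Our convergence results need only Procedure 1, while our counterexamples obey Procedure 2.

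Iteration $k$ is *successful* if $f(x_k+d_k)<\Lambda_k$. With a fixed $\theta\in(0,1)$, the update is

$$(x_{k+1},\Delta_{k+1}):=\begin{cases}(x_k+d_k,\ \Delta_k)&\text{if iteration $k$ is successful},\\ (x_k,\ \theta\Delta_k)&\text{otherwise.}\end{cases} \tag{4}$$

The iterations that share a step-size $\Delta$ are consecutive, and their iterates lie in one translate of the lattice $\Delta B\mathbb Z^n$.

## 3. The safeguarded non-monotone strategy

Fix an integer $N\ge1$. Let $f_{l(k)}$ be the largest value of $f$ among $x_k$ and the starting points of the last $N$ successful iterations before $k$, or of all of them if there are fewer. Put

$$D_k:=f_{l(k)}-f_k,\qquad \Theta_k:=f_{l(k)}/f_k.$$

For $\beta>1$ and $0\le\eta_k\le\eta_{\max}\le1$, the method of [2] uses Procedure 2 and (4) with $\Lambda_k=R_k$, where

$$R_k:=f_k+\hat\eta_kD_k,\qquad \hat\eta_k:=\begin{cases}\eta_k/\Theta_k&\text{if }\Theta_k\ge\beta,\\ \eta_k\Theta_k&\text{otherwise.}\end{cases} \tag{5}$$

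We set $R_k:=0$ if $f_k=0$. This method can cycle.

**Example 3.1:** Suppose that $\eta_{\max}\beta>1$. Take $n=1$, $F(x)=x$, $B=1$, $C_k=[1\ \ {-1}\ \ 0]$, $\Delta_0=1$ and $\eta_k\equiv\eta_{\max}$. Choose $x_0=a\in(\frac12,1)$ with

$$1/\eta_{\max}<a^2/(1-a)^2<\beta.$$

At $a$, the best poll point is $a-1$. It has a lower value and is accepted. At $a-1$, the best poll point is $a$. There $f_{l(k)}=f(a)$ and $\hat\eta_k>1$, so $R_k>f(a)$ and $a$ is accepted. The iterates alternate forever, and $g_k\ge1-a$ for all $k$. Hence [2, Theorem 4.11] fails for these parameters.

We now let $R_k\ge f_k$ be *any* proposed value, possibly depending on the whole history. It is reduced only when it exceeds $f_0$ or when the method revisits a point. Keeping a record of visited points to prevent cycling is an idea familiar from tabu search [10], and it costs no function evaluations.

**Algorithm 1** (Safeguarded non-monotone pattern search)

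**Input:** $x_0\in\mathbb R^n$, $\Delta_0>0$, $\theta\in(0,1)$, $N\ge1$, $B$ and $\mathcal M$.

For $k=0,1,2,\dots$:

(S.1) Choose $C_k$ and $R_k\ge f_k$.

(S.2) If $(x_k,\Delta_k)=(x_j,\Delta_j)$ for some $j<k$, set $\Lambda_k:=\min\{R_k,f_{l(k)}\}$. Otherwise set $\Lambda_k:=\min\{R_k,f_0\}$.

(S.3) Choose $d_k$ by Procedure 1 or Procedure 2, and apply (4).

If $R_k\le f_{l(k)}$ for all $k$, then $\Lambda_k=R_k$. Thus the monotone rule and the maximum rule are left unchanged.

The following assumptions correspond to those of [2, Theorem 4.11].

(H1) The level set $L(x_0):=\{x: f(x)\le f_0\}$ is bounded.

(H2) $F$ is continuously differentiable on $\mathbb R^n$.

(H3) The columns of the matrices $C_k$ are uniformly bounded.

We consider two ways of going beyond the maximum rule.

**Definition 3.1:** Let $\mu,\sigma>0$. The values $R_k$ have *memory of order $\mu$ and slack of order $\sigma$* if, at every successful iteration,

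$$R_k\le\max_{0\le j\le m_k}f_{k-j}+\xi_k+\nu_k,$$

where the integers $0\le m_k\le k$ and the numbers $\xi_k,\nu_k\ge0$ satisfy

$$\sum_{j=0}^{m_k}\Delta_{k-j}^{\mu}\to0,\qquad \sum_k\xi_k<\infty,\qquad \nu_k=o(\Delta_k^\sigma).$$

The window may therefore contain $o(\Delta_k^{-\mu})$ iterations with the current step-size.

**Definition 3.2:** Let $p\ge1$. The values $R_k$ have *overshoot of order $p$* if for every $v>0$ there is a constant $c_v\ge0$ such that

$$R_k\le f_{l(k)}+c_vD_k^p\qquad\text{whenever } f_k\ge v.$$

**Lemma 3.1:** *The values (5) have the following properties.*

(P1) *They have overshoot of order $2$.*

(P2) *If $\eta_{\max}<1$, they have overshoot of every order $p\ge1$.*

(P3) *If $\eta_{\max}\beta\le1$, then $R_k\le f_{l(k)}$.*

**Proof:** We may assume that $f_k>0$. Both branches of (5) give

$$R_k\le f_k+\eta_{\max}\min\{\beta,\Theta_k\}D_k. \tag{6}$$

This proves (P3). It also gives $R_k-f_{l(k)}\le(\Theta_k-1)D_k=D_k^2/f_k$, which proves (P1).

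Let $\eta_{\max}<1$, $f_k\ge v$ and $R_k>f_{l(k)}$. Then (6) forces $\eta_{\max}\Theta_k>1$, so $D_k>(1-\eta_{\max})v$. Consequently

$$R_k-f_{l(k)}\le\beta D_k\le\beta\big((1-\eta_{\max})v\big)^{1-p}D_k^p,$$

which proves (P2). ■

**Remark 3.1:** The maximum in [2] may be taken over a shorter window. The right-hand side of (6) is non-decreasing in $f_{l(k)}$, so (6) and Lemma 3.1 also hold for values $R_k$ computed in that way.

## 4. Convergence analysis

Throughout this section, (H1)–(H3) hold and $\{x_k\}$ is generated by Algorithm 1.

Choose $\gamma$ such that $\|By\|\le\gamma$ for all columns $y$ of all $C_k$ and for all $y\in[0,1]^n$. Let $\Omega$ be a closed ball containing every point within distance $\gamma\Delta_0$ of $L(x_0)$. Let $\omega$ be the modulus of continuity of $\nabla f$ on $\Omega$. Define

$$\kappa:=\min_{M\in\mathcal M}\ \min_{\|y\|=1}\|(BM)^{\mathrm T}y\|_\infty>0,\qquad h_k:=\Big(2+\frac\gamma\kappa\Big)\gamma\Delta_k\,\omega(\gamma\Delta_k).$$

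**Lemma 4.1:** *For all $k$, we have $f_k\le\Lambda_k\le f_0$. Moreover, infinitely many iterations are unsuccessful, so $\Delta_k\to0$ and $h_k/\Delta_k\to0$.*

**Proof:** The first assertion follows by induction from (S.2) and (4).

Suppose that all iterations from some index on are successful. The corresponding iterates lie in the intersection of $L(x_0)$ with a translated lattice, which is a finite set. Hence, for all large $k$, the pair $(x_k,\Delta_k)$ has occurred before, and

$$f_{k+1}<f_{l(k)}=\max_{0\le j\le N}f_{k-j}.$$

It follows that $f_{l(k+1)}\le f_{l(k)}$ and $f_{l(k+N+1)}<f_{l(k)}$ for all large $k$. This is impossible for a sequence with finitely many values. ■

The next estimate does not depend on the reference values.

**Lemma 4.2:** *For every $k$,*

$$f_{k+1}\le f_k-\kappa\Delta_kg_k+h_k. \tag{7}$$

*In particular, $f_{k+1}\le f_k+h_k$, and*

$$f_{k+1}\ge f_k\quad\Longrightarrow\quad g_k\le h_k/(\kappa\Delta_k). \tag{8}$$

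**Proof:** Put $\delta:=\gamma\Delta_k\omega(\gamma\Delta_k)$. For every $d\in\Delta_kBC_k$, the mean value theorem gives

$$|f(x_k+d)-f_k-\nabla f(x_k)^{\mathrm T}d|\le\delta.$$

By the definition of $\kappa$, it follows that $\pi_k\le f_k-\kappa\Delta_kg_k+\delta$.

If $\pi_k<f_k$, the iteration is successful and $f_{k+1}\le\pi_k$, which gives (7). Otherwise $\kappa\Delta_kg_k\le\delta$. Whether or not the step is accepted, we then have

$$f_{k+1}\le f_k+\gamma\Delta_kg_k+\delta\le f_k+(1+\gamma/\kappa)\delta\le f_k-\kappa\Delta_kg_k+h_k.\qquad■$$

The following reduction is modelled on the argument for the monotone case in [17].

**Lemma 4.3:** *If $\{f_k\}$ converges, then $g_k\to0$.*

**Proof:** Fix $\epsilon>0$. By Lemma 4.1 and (8), $g_k\to0$ along the unsuccessful iterations. Hence each $k$ has a first index $k'\ge k$ with $g_{k'}\le\epsilon$.

For large $k$ and $k\le j<k'$, inequality (7) gives $f_j-f_{j+1}\ge\kappa\epsilon\Delta_j/2$. Therefore

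$$\|x_k-x_{k'}\|\le\gamma\sum_{j=k}^{k'-1}\Delta_j\le\frac{2\gamma}{\kappa\epsilon}(f_k-f_{k'})\to0.$$

Uniform continuity of $\nabla f$ on $\Omega$ yields $\limsup_kg_k\le\epsilon$. ■

It remains to prevent $f_k$ from repeatedly climbing through a fixed interval. We charge each new height of a climb to the lattice cell

$$Q_k:=x_{k+1}+\Delta_kB[0,1)^n\subset\Omega,$$

whose volume is $\Delta_k^n|\det B|$. Cells with different step-sizes may overlap. The proof separates them by their function values.

**Lemma 4.4:** *Let $v\ge0$, $0\le m_k\le k$ and $\xi_k\ge0$, and let $\varphi_k:\Omega\to[0,\infty)$ be uniformly bounded measurable functions. Suppose that*

$$\sum_{j=0}^{m_k}h_{k-j}\to0,\qquad \sum_k\xi_k<\infty,\qquad \varphi_k\to0\ \text{ almost everywhere}.$$

*Suppose also that, for all large $k$ with $f_{k+1}>\max\{f_k,v\}$,*

$$f_{k+1}\le\max_{0\le j\le m_k}f_{k-j}+\xi_k+\int_{Q_k}\varphi_k. \tag{9}$$

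*Then the sequence $\max\{f_k,v\}$ converges.*

**Proof:** Assume the contrary. Then there are numbers $v<a'<a<b$ such that $f_k<a'$ infinitely often and $f_k>b$ infinitely often. Choose $k_0$ with $f_{k_0}<a'$, so large that for all $k\ge k_0$ the hypothesis on (9) is in force and $\sum_{j=0}^{m_k}h_{k-j}<a-a'$. Choose $k_1>k_0$ with $f_{k_1}>b$, and put

$$V_k:=\max\{a,f_{k_0},\dots,f_k\},\qquad k_0\le k\le k_1.$$

Call $k\in[k_0,k_1)$ a *record* if $V_{k+1}>V_k$. In that case $V_{k+1}=f_{k+1}$. The intervals $(V_k,V_{k+1}]$ of the records are disjoint, and their total length exceeds $b-a$.

For a record $k$, Lemma 4.2 gives

$$\sum_{j=k_0}^kh_j\ge f_{k+1}-f_{k_0}>a-a'.$$

Thus $k-m_k>k_0$, and the maximum in (9) is at most $V_k$. Consequently

$$V_{k+1}-V_k\le\min\Big\{h_k,\ \xi_k+\int_{Q_k}\varphi_k\Big\}. \tag{10}$$

Choose $K$ such that, for all $k$, we have $h_k\le K\Delta_k$ and $|f-f_{k+1}|\le K\Delta_k$ on $Q_k$. For each step-size $\Delta$ used in $[k_0,k_1)$, the indices in that range with $\Delta_k=\Delta$ form an interval $[k',k'')$. Put $I_\Delta:=(V_{k'},V_{k''})$. These open intervals are pairwise disjoint. Call a record $k$ *inner* if $f(Q_k)\subset I_{\Delta_k}$.

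(a) *Records that are not inner.* For such a record with step-size $\Delta$, the value $f_{k+1}$ is within $K\Delta$ of an endpoint of $I_\Delta$. By (10),

$$(V_k,V_{k+1}]\subset[V_{k'},V_{k'}+K\Delta]\cup[V_{k''}-2K\Delta,V_{k''}].$$

These records contribute a length of at most $3K\Delta$. The sum over all step-sizes is at most $3K\Delta_{k_0}/(1-\theta)$.

(b) *Inner records.* Their cells are pairwise disjoint. Indeed, two records with the same step-size lead to different function values, and hence to different points of one translated lattice. For two inner records with different step-sizes, the cells have disjoint images under $f$.

Combining (a), (b) and (10), we obtain

$$b-a\le\frac{3K\Delta_{k_0}}{1-\theta}+\sum_{k\ge k_0}\xi_k+\int_\Omega\sup_{k\ge k_0}\varphi_k.$$

We can take $k_0$ arbitrarily large. The right-hand side then tends to zero, the last term by dominated convergence. This is a contradiction. ■

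We also use the Morse–Sard theorem in the form due to Bates [5]: *if $f:\mathbb R^n\to\mathbb R$ belongs to $\mathcal C^n$, then the set $\{f(x):\nabla f(x)=0\}$ has Lebesgue measure zero.* For $n=1$, this is the classical statement for $C^1$ functions.

We can now prove the main convergence theorem.

**Theorem 4.5:** *Suppose that* (H1)–(H3) *hold, that $\{x_k\}$ is generated by Algorithm 1, and that one of the following conditions is satisfied.*

(i) *$F\in\mathcal C^n$, and the values $R_k\ge f_k$ are arbitrary.*

(ii) *$F\in\mathcal C^r$ with $1\le r\le2$, and the values $R_k$ have memory of order $\mu\le r$ and slack of order $\sigma\ge n$.*

(iii) *$F\in\mathcal C^r$ with $1\le r\le2$, and the values $R_k$ have overshoot of order $p$ with $n\le pr$.*

*Then $\{f_k\}$ converges and $\lim_{k\to\infty}\|\nabla f(x_k)\|=0$.*

**Proof:** By Lemma 4.3, it suffices to prove that $\{f_k\}$ converges.

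(i) Suppose that $\liminf f_k<v<\limsup f_k$. Then $f_k\le v<f_{k+1}$ for infinitely many $k$. Along these indices, Lemmas 4.1 and 4.2 give $f_k\to v$ and $g_k\to0$. By compactness, $v$ is a critical value of $f$. The critical values therefore contain an interval, which contradicts the Morse–Sard theorem.

(ii) We have $\omega(t)=O(t^{r-1})$, so $h_k$ is at most a constant multiple of $\Delta_k^\mu$. An iteration with $f_{k+1}>f_k$ is successful and satisfies $f_{k+1}<R_k$. Hence Lemma 4.4 applies with $v=0$, with $m_k$ and $\xi_k$ from Definition 3.1, and with the constant functions

$$\varphi_k:=\frac{\nu_k}{\Delta_k^n|\det B|}\to0.$$

(iii) Fix $v>0$ and put $m_k:=\min\{k,N\}$. Let $\xi_k:=h_k$ if $k$ is among the first $N$ iterations with its step-size, and $\xi_k:=0$ otherwise. The distinct step-sizes form a geometric sequence, so $\sum_k\xi_k<\infty$. For the first $N$ iterations with each step-size, (9) follows from Lemma 4.2.

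Put $\rho_k:=(N+2)\gamma\Delta_k$ and, for $x\in\Omega$, define

$$\psi_k(x):=\Delta_k^{1-r}\max\{\|\nabla f(y)\|:\ y\in\Omega,\ \|y-x\|\le\rho_k\},$$

$$b_k:=\Delta_k^{1-r}\Big(\frac{h_k}{\kappa\Delta_k}+\omega(2\rho_k)\Big).$$

The sequence $\{b_k\}$ is bounded, and it tends to zero if $r=1$.

Consider any remaining index $k$ with $f_{k+1}>\max\{f_k,v\}$. If $k$ is large, then $f_k\ge v/2$. The preceding $N$ iterations were successful and had step-size $\Delta_k$. Hence $f_{l(k)}=\max_{0\le j\le N}f_{k-j}$, and this value is attained within distance $N\gamma\Delta_k$ of $x_k$. Every $x\in Q_k$ is within distance $2\gamma\Delta_k$ of $x_k$. The mean value theorem and (8) therefore give

$$D_k\le N\gamma\Delta_k^r\psi_k(x)\quad\text{and}\quad\psi_k(x)\le b_k\qquad(x\in Q_k).$$

Since $pr\ge n$, it follows that

$$f_{k+1}-f_{l(k)}\le c_{v/2}D_k^p\le c\,\Delta_k^n|\det B|\,\psi_k(x)^p\qquad(x\in Q_k),$$

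where $c$ is independent of $k$. Define $\varphi_k:=c\psi_k^p$ on $\{\psi_k\le b_k\}$ and $\varphi_k:=0$ elsewhere. These functions are uniformly bounded, and averaging the last inequality over $Q_k$ gives (9).

We check that $\varphi_k\to0$ almost everywhere. For $r=1$, this follows from $b_k\to0$. Let $r>1$ and $Z:=\{x\in\Omega:\nabla f(x)=0\}$.

- If $x\notin Z$, then $\psi_k(x)\to\infty$, so $\varphi_k(x)=0$ for large $k$.
- If $x$ is a Lebesgue density point of $Z$, then $\operatorname{dist}(y,Z)=o(\Delta_k)$ uniformly for $\|y-x\|\le\rho_k$. Otherwise, balls missing $Z$ would occupy a fixed proportion of arbitrarily small balls centred at $x$. Hölder continuity of $\nabla f$ now gives $\psi_k(x)\to0$.

Almost every point of $\Omega$ is of one of these two types. By Lemma 4.4, $\max\{f_k,v\}$ converges. Since $v>0$ is arbitrary and $f_k\ge0$, the sequence $\{f_k\}$ converges. ■

**Corollary 4.6:** *Suppose that* (H1)–(H3) *hold and that $R_k$ is given by (5).*

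(a) *If $\eta_{\max}\beta\le1$, the method of [2] satisfies (3) without the safeguard.*

(b) *If $\eta_{\max}<1$, Algorithm 1 satisfies (3) for every $\beta>1$.*

(c) *If $\eta_{\max}=1$, Algorithm 1 satisfies (3) when $F\in\mathcal C^n$, and also when $F\in\mathcal C^r$ with $1\le r\le2$ and $n\le2r$.*

**Proof:** Part (b) follows from (P2) and Theorem 4.5(iii) with $r=1$ and $p=n$. In part (a), we have $\eta_{\max}<1$, and the safeguard is inactive by (P3). Part (c) follows from (P1) and Theorem 4.5(i) and (iii). ■

Together with Example 3.1, part (a) shows that [2, Theorem 4.11] holds as stated exactly when $\eta_{\max}\beta\le1$. The values of $\eta_k$ and $\beta$ used in the experiments of [2] lie in this range.

For the simplest exploratory moves, neither additional smoothness nor a restriction on $R_k$ is needed.

**Corollary 4.7:** *Suppose that* (H1)–(H3) *hold, that $M_k$ is constant, and that $x_k+d_k$ is always a best poll point. Then Algorithm 1 satisfies (3) for arbitrary $R_k\ge f_k$.*

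**Proof:** Suppose that $f_{k+1}>f_k$ and that $k$ is not the first iteration with its step-size. Then $x_{k-1}$ is a poll point at iteration $k$, so $f_{k+1}=\pi_k\le f_{k-1}$. Apply Lemma 4.4 with $v=0$, $m_k=\min\{k,1\}$ and $\varphi_k=0$, taking $\xi_k=h_k$ at the first iteration with each step-size and $\xi_k=0$ otherwise. Lemma 4.3 completes the proof. ■

## 5. Sharpness examples

We now construct runs that climb along an arc of critical points, descend a slope of fixed steepness, and repeat this circuit on ever finer lattices. Two classical results are used.

*Assouad's theorem* [3]. If $1<s<n$, there are a map $\zeta:[0,1]\to\mathbb R^n$ and $\lambda\ge1$ such that

$$\lambda^{-1}|t-t'|\le\|\zeta(t)-\zeta(t')\|^s\le\lambda|t-t'|\qquad(t,t'\in[0,1]). \tag{11}$$

*Whitney's extension theorem*, with all prescribed derivatives equal to zero [15, Chapter VI, Theorem 4]. Let $s>1$, let $S\subset\mathbb R^n$ be closed, and let $w:S\to\mathbb R$ be bounded with $|w(x)-w(y)|\le c\|x-y\|^s$. Then $w$ has a bounded extension of class $\mathcal C^s$. It satisfies the same inequality, with another constant, for all $x\in\mathbb R^n$ and $y\in S$.

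**Theorem 5.1:** *Let $1<q<s<n$, $N\ge1$ and $\beta>1$. Consider any one of the following rules.*

(a) *$R_k=f_k+2\Delta_k^q$.*

(b) *$R_k=\max_{0\le j\le m_k}f_{k-j}$, with suitable windows that give memory of every order $\mu>s$.*

(c) *$R_k=f_{l(k)}+D_k^p/f_k$, where $1\le p<s/q$.*

*There are a map $F\in\mathcal C^q$ having a zero and a run of Algorithm 1 with this rule that satisfies* (H1)–(H3) *and has a non-stationary accumulation point. The run obeys Procedure 2 and uses $\theta=\frac12$, $B=M_k=I$ and a constant generating matrix. Moreover, $\Theta_k<\beta$ for all $k$.*

**Proof:** Write $x=(x^1,x')\in\mathbb R\times\mathbb R^{n-1}$. A pair of real numbers $(a,b)$ stands for $ae_1+be_2$.

*Step 1: a background function.* Take $\zeta$ as in (11). Restrict it to a subarc whose endpoints realize its diameter, reparametrize, and apply a similarity. We may then assume that $\zeta(0)=0$, $\zeta(1)=e_1$ and that $E:=\zeta([0,1])$ has diameter one. In particular,

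$$E\subset\{x:\ \|x\|\le1,\ 0\le x^1\le1\}.$$

Consider the cones $W_0:=\{\|x'\|\le-x^1\}$ and $W_1:=\{\|x'\|\le x^1-1\}$. Put $w(\zeta(t)):=t$, $w:=0$ on $W_0$ and $w:=1$ on $W_1$.

For $x\in E$ and $y\in W_0$, we have $\|x-y\|\ge-y^1\ge\|y\|/\sqrt2$. Hence $\|x\|\le3\|x-y\|$, and

$$|w(x)-w(y)|\le\lambda\|x\|^s\le3^s\lambda\|x-y\|^s.$$

The cone $W_1$ is treated symmetrically, and the two cones are at distance one. Thus Whitney's theorem extends $w$ to $\mathbb R^n$.

Let $\Phi:\mathbb R\to[0,1]$ be smooth and non-decreasing, with $\Phi=0$ on $(-\infty,0]$, $\Phi=1$ on $[1,\infty)$ and $\Phi'(\frac12)>0$. Blend $w$ into $\Phi(x^1)$ by a smooth cut-off in the shell $2\le\|x\|\le3$. The resulting function, still denoted by $w$, is bounded, belongs to $\mathcal C^s$, and satisfies

$$w(x)=\Phi(x^1)\quad\text{on }W:=W_0\cup W_1\cup\{\|x\|\ge3\}, \tag{12}$$

$$|w(x)-t|\le c_1\|x-\zeta(t)\|^s\qquad(x\in\mathbb R^n,\ t\in[0,1]). \tag{13}$$

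Let $\Sigma$ be the union of $E$ and the polygonal path

$$(1,0)\to(4,0)\to(4,4)\to(-4,4)\to(-4,0)\to(0,0).$$

*Step 2: constants.* There is $G\ge\max\{9,\lambda\}$ with the following property. For every $\Delta>0$ and $t\in[0,1]$, some point $z\in4\Delta\mathbb Z^n$ satisfies

$$\|z-\zeta(t)\|\le G\Delta,\qquad\operatorname{dist}(z,\Sigma)\ge6\Delta. \tag{14}$$

Indeed, by (11), the part of $\Sigma$ within distance $(G+6)\Delta$ of $\zeta(t)$ can be covered by $O(G^s)$ balls of radius $\Delta$, uniformly in $t$ and $\Delta$. The second condition therefore excludes only $O(G^s)$ of the lattice points that satisfy the first. The number of the latter is of order $G^n$, and $s<n$.

Put $A:=2c_1(2G)^s$. Choose $c_0>1+\sup|w|$ with $1+2/c_0<\beta$. Then choose a power $\tau$ of $\frac12$ so small that

$$(G+N+2)\tau\le1,\qquad A\tau^{s-q}\le\tfrac12. \tag{15}$$

In case (c), require also that

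$$2^{p+1}A(c_0+2)\tau^{s-pq}<1. \tag{16}$$

Note that $\tau\le1/16$, and so $3\tau^q<1$.

*Step 3: a circuit at each scale.* Let $\Delta=\tau^j$ with $j\ge1$, and put $T:=\lceil\Delta^{-s}\rceil$. For $t=0,1/T,\dots,1$, list a point satisfying (14). Whenever a point occurs twice, delete the entries after its first occurrence up to and including its second. Call the remaining entries *arc points*.

Append the successive points of $4\Delta\mathbb Z^n$ on the five-sided path

$$\begin{aligned}(1+8\Delta,-4\Delta)&\to(4+4\Delta,-4\Delta)\to(4+4\Delta,4+4\Delta)\to(-4-4\Delta,4+4\Delta)\\&\to(-4-4\Delta,-4\Delta)\to(-8\Delta,-4\Delta).\end{aligned}$$

Their distances from $\Sigma$ lie in $[4\Delta,6\Delta)$, so they differ from all arc points. If necessary, delete the first entry to make the number of entries odd. We obtain distinct points $z_0,\dots,z_J$, where $J$ is even and $J=O(\Delta^{-s})$. We call this list the *circuit of scale $\Delta$*.

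For $i<J$, we claim that

$$w(z_{i+1})\le w(y)+A\Delta^s\qquad\text{whenever }\|y-z_i\|\le\Delta. \tag{17}$$

If $z_i$ is an arc point, then $y$ and $z_{i+1}$ lie within distance $2G\Delta$ of a common point $\zeta(t)$, and (13) gives (17). Otherwise $y$ and $z_{i+1}$ lie in $W$, so (12) applies. On the first two sides both values are $1$, and on the last two sides both are $0$. On the middle side, $z_{i+1}^1<y^1$ and $\Phi$ is non-decreasing. This proves (17).

The same estimates give $\|z_{i+1}-z_i\|\le3G\Delta$, $\|z_0\|\le4G\Delta$ and

$$w(z_0)\le2A\Delta^s,\qquad -A\Delta^s\le w(z_i)\le1+A\Delta^s. \tag{18}$$

*Step 4: the system.* Let $\chi_0,\chi_1:\mathbb R^n\to[0,3]$ be smooth functions that equal $3$ on the unit sphere and vanish for $\|x\|\ge\frac32$. On $\|x\|\le\frac12$, let $\chi_0=2$ and $\chi_1=1$. Define

$$u(x):=w(x)+\sum_{\Delta\in\{\tau,\tau^2,\dots\}}\ \sum_{i=0}^{J}\Delta^q\,\chi_{i\bmod2}\Big(\frac{x-z_i}{\Delta}\Big),$$

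where the inner sum runs over the circuit of scale $\Delta$.

The added terms have pairwise disjoint supports. Within one scale, their centres are at least $4\Delta$ apart. The supports of scale $\Delta$ lie at distances between $2\Delta$ and $(G+2)\Delta$ from $\Sigma$, and (15) separates these ranges for different scales.

Write $q=\ell+\alpha$ with an integer $\ell$ and $0<\alpha\le1$. The sum at scale $\Delta$ has $C^\ell$ norm $O(\Delta^\alpha)$, so the series converges in $C^\ell$. The derivatives of order $\ell$ of its terms have disjoint supports and a common $\alpha$-Hölder constant. Hence $u\in\mathcal C^q$. Also $c_0+u>0$.

Use a smooth cut-off to obtain a positive function that equals $c_0+u$ for $\|x\|\le7$ and $c_0+2$ for $8\le\|x\|\le10$. Let $F_1$ be the square root of twice this function. Continue $F_1$ beyond radius $10$ as a smooth radial function tending to $-\infty$, and put $F:=(F_1,0,\dots,0)$.

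Then $F\in\mathcal C^q$, the system (1) has a solution, and all level sets of $f$ are bounded. On the ball of radius $7$, which contains all circuits and their poll points, $f=c_0+u$.

By (15), $A\Delta^s\le\Delta^q/2$. Together with (17) and (18), this gives, at each scale,

$$0\le u(z_i)\le1+3\Delta^q<2,\qquad u(z_0)\le3\Delta^q,\qquad u(z_J)=2\Delta^q, \tag{19}$$

$$u(z_{i+1})<u(y)\qquad\text{if } i<J \text{ and }\|y-z_i\|=\Delta, \tag{20}$$

$$u(z_{i+1})\le u(z_i)-\Delta^q/2\qquad\text{if $i<J$ is even}. \tag{21}$$

*Step 5: the run.* Start from $x_0=9e_1$ with $\Delta_0=\tau$. When the step-size is $\Delta=\tau^j$, propose in turn the points $z_0,\dots,z_J$ of that scale. At $z_J$, propose the zero step until the step-size has fallen to $\tau\Delta$. Then begin the next circuit.

Each proposed step, divided by the current step-size, is an integer vector of norm at most $9/\tau+4G$. Let $C_k$ consist of all such vectors. Then (H3) holds.

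Every trial value is at most $\pi_k$, so Procedure 2 is obeyed:

- At $x_0$, we have $\pi_0=f_0=c_0+2$, and (19) applies.
- At $z_i$ with $i<J$, this is (20).
- At $z_J$, the poll values are $c_0+3\Delta^q$ for the step-size $\Delta$, and they equal $f(z_J)$ for all step-sizes at most $\Delta/2$. Thus the zero step is allowed. The first point of the next circuit has $u\le3(\tau\Delta)^q<u(z_J)$, so it is allowed as well.

The last side of a circuit contains $1/\Delta\ge N+1$ points, and none has a larger value than $z_J$. Hence $f_{l(k)}=f_k$ while the run stays at $z_J$. If a zero step is accepted there, (S.2) gives $\Lambda_{k+1}=f_{k+1}$, and the next zero step is rejected. The step-size is therefore halved after at most two attempts, as required.

The steps into $z_0$, and those from $z_i$ with even $i<J$, strictly decrease $f$. They are accepted under every rule.

It remains to consider $x_k=z_i$ with odd $i$. The pair $(x_k,\Delta_k)$ is new and $f(z_{i+1})<f_0$. So it suffices to show that $f(z_{i+1})<R_k$.

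(a) By (17), $f(z_{i+1})\le f_k+\frac32\Delta^q<R_k$.

(b) Let the window at any iteration $k$ consist of all indices $k'\le k$ with $\Delta_{k'}\le\Delta_k/\tau$. It contains $O(\Delta_k^{-s})$ indices, so the memory has every order $\mu>s$. During the first circuit, $R_k=f_0$. During a later circuit, the window contains the whole previous circuit, which includes a point with $w=1$. By (19),

$$R_k\ge c_0+1+(\Delta/\tau)^q>c_0+1+3\Delta^q\ge f(z_{i+1}).$$

(c) We have $x_{k-1}=z_{i-1}$, so (21) gives $D_k\ge\Delta^q/2$. Two applications of (17), followed by (16), give

$$f(z_{i+1})\le f_{k-1}+2A\Delta^s<f_{l(k)}+\frac{(\Delta^q/2)^p}{c_0+2}\le R_k.$$

The run therefore completes every circuit. All its values lie in $[c_0,c_0+2]$, so $\Theta_k<\beta$. The circuit of scale $\Delta$ passes through $(\frac12,4+4\Delta)$, where $\nabla f=\Phi'(\frac12)e_1$. Hence $(\frac12,4)$ is an accumulation point with non-zero gradient. ■

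We say that a class of reference values *guarantees* (3) on $\mathcal C^r$ if (3) holds for every $F\in\mathcal C^r$ and every run of Algorithm 1 that satisfies (H1)–(H3) and uses values from that class.

**Corollary 5.2:** *Let $n\ge1$.*

(i) *For $r\ge1$, arbitrary reference values guarantee (3) on $\mathcal C^r$ if and only if $n\le r$.*

(ii) *For $1\le r\le2$, memory of order $\mu$ and slack of order $\sigma$ guarantee (3) on $\mathcal C^r$ if and only if $n\le r$, or both $\mu\le r$ and $\sigma\ge n$.*

(iii) *For $1\le r\le2$, overshoot of order $p$ guarantees (3) on $\mathcal C^r$ if and only if $n\le pr$.*

(iv) *For $1\le r\le2$ and any $\beta>1$, the rule (5) with $\eta_k\equiv1$ guarantees (3) on $\mathcal C^r$ if and only if $n\le2r$.*

**Proof:** Sufficiency follows from Theorem 4.5 and Corollary 4.6. For necessity, we apply Theorem 5.1 with $q>r$, so that $F\in\mathcal C^r$.

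For (i), use rule (a) with $r<q<s<n$.

For (ii), let $r<n$. If $\sigma<n$, use rule (a) with $\max\{r,\sigma\}<q<s<n$. If $\mu>r$, use rule (b) with $r<q<s<\min\{\mu,n\}$.

For (iii), use rule (c) with $pr<pq<s<n$.

For (iv), take $p=2$ in the preceding case. Since $\Theta_k<\beta$, formula (5) with $\eta_k=1$ gives $R_k=f_k+\Theta_kD_k=f_{l(k)}+D_k^2/f_k$, which is rule (c). ■

## 6. Concluding remarks

Under (H1)–(H3), the safeguarded pattern search drives the whole gradient sequence to zero for every non-monotone rule when $F\in\mathcal C^n$, and no class $\mathcal C^r$ with $r<n$ has this property. For $1\le r\le2$, we have found the exact orders of memory, slack and overshoot that preserve the conclusion. In particular, the safeguarded rule of [2] with $\eta_k\equiv1$ guarantees (3) exactly up to dimension two for continuous Jacobians, and exactly up to dimension four for locally Lipschitz Jacobians.

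The counterexamples of Section 5 use the additional columns $L_k$ that the framework permits. By Corollary 4.7, they cannot be reproduced by always choosing a best point of a fixed poll set. We have not determined the exact orders of memory and overshoot for $2<r<n$. The results are asymptotic and make no claim about rates or numerical efficiency.
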